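# When Is Visual Inertial SLAM with Gyro Bias a Linear Least Squares Problem? A Sharp Threshold for State-Affine Lifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monocular simultaneous localization and mapping (SLAM) is exactly a linear least squares problem when the linear and angular velocities are known. This paper studies how far that property extends to a robot with an accelerometer and a gyro of unknown constant bias. We consider smooth, time-invariant lifts of the state that obey a linear differential equation, with coefficients depending arbitrarily on the current inertial readings and bearings. With at most four unknown landmarks, every such lift is constant along trajectories, whatever its finite dimension and however small its domain. With five or more landmarks in view, and for maps outside an algebraic hypersurface, there is a lift that is valid at every pose and gives an exact linear regression. Under interval excitation conditions, its least squares solution determines the body-frame map, velocity and gravity, and both inertial biases. Its dimension is linear in the number of landmarks, with a constant that we do not estimate.

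## I. Introduction

### A. Literature review

Huang et al. [1] asked how far SLAM is from a linear least squares problem. Yi et al. [2] showed that monocular SLAM is exactly such a problem when both velocities of the robot are measured. Their design is a parameter estimation-based observer (PEBO) [3], [4], and it is closely related to the linear time-varying (LTV) model of [5]. They left the limitations caused by gyro noise and bias for future work.

An inertial measurement unit (IMU) measures acceleration rather than linear velocity, and both of its sensors are biased. Exact linearity survives the accelerometer and its bias [6], [7]. The gyro bias has been harder to handle. Initialization methods treat it by nonlinear optimization [8] or by a small-rotation approximation [9]. In the LTV embeddings of Liu and Shen [10] it makes the model nonlinear, and the guarantee becomes semi-global. In the recent monocular observers of Abi et al. [11], the guarantee becomes local.

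These observations concern particular coordinates. They leave open whether a larger state, or a better use of the measured bearings in the coefficients, restores linearity. The classical finiteness criterion for immersion into state-affine systems [12] does not allow such output injection. The PEBO existence theorem of [13] uses time-varying transformations built for a given input signal, and in general yields a nonlinear regression. To our knowledge, neither an exact state-affine model nor an impossibility theorem was available for monocular inertial SLAM with gyro bias.

### B. Overview and Paper Organization

The answer depends on the number of landmarks. A camera on an altitude of a tetrahedron has a twin pose with the same four lines of sight. The twin is not physical, since it has negative depths. Nevertheless, any lift leads to identities that are polynomial in the depths, so the twin constrains it. With five generic landmarks there are no twins, even over the complex numbers. The depths then become linear in constant parameters of the map.

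Sections II and III give the preliminaries and the problem. Section IV proves the obstruction and Section V gives the construction. One technical proof is deferred to the Appendix.

### C. Contributions

- **C1** For at most four landmarks, every smooth state-affine lift (Definition 1) is independent of attitude, position and velocity. This holds on any open set of states, even when gravity and the accelerometer bias are known (Theorem 1).
- **C2** For five landmarks outside a hypersurface of maps, each depth is a finite sum of products of a function of the current image and a function of the map (Lemma 5).
- **C3** For five or more landmarks in view, outside a hypersurface of maps, SLAM with both biases and unknown gravity has an exact linear regression. Its solution is unique under interval excitation (Theorem 2).

### D. Notations

Smooth means $C^\infty$. The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$. We write $\beta_\times v=\beta\times v$, and $\Pi_y=I-yy^\top$ for a unit vector $y$. The dot product is extended bilinearly to $\mathbb C^3$. For functions on $SO(3)$, define
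$$
D_\beta f(R)=\tfrac{d}{ds}f(Re^{s\beta_\times})\big|_{s=0},\qquad L_\beta f(R)=\tfrac{d}{ds}f(e^{s\beta_\times}R)\big|_{s=0},
$$
and $D_j=D_{e_j}$. Every $L_\beta$ commutes with every $D_{\beta'}$, and $[D_\beta,D_{\beta'}]=D_{\beta\times\beta'}$.

A continuous matrix signal $M(t)$ is *interval exciting* (IE) on $[0,T]$ if $\int_0^TM^\top M\,dt\succ0$. Equivalently, no nonzero constant vector lies in $\ker M(t)$ for all $t\in[0,T]$.

## II. Preliminaries

Consider a system $\dot\chi=f(\chi,u)$ with output $y=y(\chi)$.

**Definition 1.** A *state-affine lift* on an open set $U$ is a smooth map $\phi:U\to\mathbb R^N$ such that
$$
\frac{\partial\phi}{\partial\chi}f(\chi,u)=F(u,y)\phi+F_0(u,y) \tag{1}
$$
for all $\chi\in U$ and all $u$ in a nonempty open set. The functions $F$ and $F_0$ are arbitrary.

This is the transformation used by the generalized PEBO [4], and $F=0$ gives that of [3]. We remove $F_0$ by appending the constant $1$ to $\phi$. Suppose also that $C(y)\phi=q$ for a known vector $q$. The dynamic extension $\dot\Phi=F(u,y)\Phi$, $\Phi(0)=I$, then gives
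$$
\phi(\chi(t))=\Phi(t)\theta,\qquad q=C(y(t))\Phi(t)\theta, \tag{2}
$$
a linear regression for the constant $\theta=\phi(\chi(0))$.

We use three classical facts.

**F1** (Killing tensors [14]). On a connected open subset of a space of constant curvature, every first integral of the geodesic flow that is polynomial in the velocity is a polynomial in the linear first integrals. We need two cases:

- If $f(x,w)$ is polynomial in $w\in\mathbb R^3$ and $w\cdot\nabla_xf=0$, then $f$ is a polynomial in $(w,x\times w)$.
- If $f(R,b)$ is polynomial in $b\in\mathbb R^3$ and $D_bf=0$, then $f$ is a polynomial in $(b,Rb)$.

**F2** (Invariants [15]). Let $\mathcal I$ be the ring of real polynomials in $p=(p_1,\dots,p_n)\in\mathbb R^{3n}$ that are invariant under rigid motions. It is generated by the squared distances $d_{ij}$ and the signed volumes of tetrahedra. We collect these generators in a vector $\iota(p)$.

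**F3** (Complex varieties [16]). A finite morphism is closed and has finite fibres. If it is also injective with injective differential, it is a closed embedding. A generically injective rational map on an irreducible variety is birational onto its image.

## III. Problem Statement

### A. Kinematic Model

Let $R\in SO(3)$, $x$ and $w$ be the attitude, position and velocity of the robot in the inertial frame. The IMU provides $u=(\Omega,a)$, and
$$
\dot R=R(\Omega-b)_\times,\qquad \dot x=w,\qquad \dot w=R(a-b_a)+g. \tag{3}
$$
The biases $b,b_a$, the gravity vector $g$ and the map $\ell=(\ell_1,\dots,\ell_n)$ are constant. Unknown constants are included in the state. We assume $x\ne\ell_i$. The camera measures the unit bearings $y=(y_1,\dots,y_n)$ defined by
$$
p_i:=R^\top(\ell_i-x)=r_iy_i,\qquad r_i>0. \tag{4}
$$
We abbreviate this as $p=ry$, and keep the notation when the $r_i$ are negative or complex.

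### B. Problem Statement

Call a lift *trivial* if its derivative with respect to $(R,x,w)$ vanishes identically. Such a lift is constant along trajectories in its domain. Even together with $y$, it does not determine the velocity.

**Problem 1.** Let $\ell$ and $b$ be unknown. For which $n$ does (3)–(4) have a nontrivial lift? For which $n$ can a regression (2) recover the state, up to the choice of inertial frame?

## IV. An Obstruction for Four Landmarks

In this section $b_a$ and $g$ are fixed and known. By shifting $a$, we take $b_a=0$. Put $G=w\cdot\nabla_x-D_b$.

### A. Reduction of the Lifting Equation

**Lemma 1.** Let $\phi$ be a nontrivial lift. On a smaller open set, its derivative in $(R,x,w)$ is nowhere zero, it is polynomial in $w$, and
$$
(Re_j)\cdot\nabla_w\phi=A_j(y)\phi,\qquad D_j\phi=B_j(y)\phi,\qquad (G+g\cdot\nabla_w)\phi=A_0(y)\phi \tag{5}
$$
for $j=1,2,3$. The matrices are smooth on an open set $Y_0$ of bearings.

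*Proof.* Restrict to the set where the derivative is nonzero. The left side of (1) is affine in $u$, so evaluating (1) at seven affinely independent inputs gives (5).

To obtain smooth coefficients, choose $y^0$ at which the span of the values of $\phi$ on the fibre of $y$ has maximal dimension. The output map is a submersion. Hence, near $y^0$, this span has a basis $\phi(s_k(y))$ with smooth sections $s_k$. By (5), the matrices act smoothly on this basis. Redefine them as zero on its orthogonal complement.

Put $v=R^\top w$, so that $\partial_{v_j}\phi=A_j(y)\phi$. Shrink to a product of connected sets in the coordinates $(R,x,v,\ell,b)$, on which the eigenvalues of each $A_j$ have constant multiplicities. The Cayley–Hamilton theorem gives a finite expansion
$$
\phi=\sum_\lambda e^{\lambda(y)\cdot v}P_\lambda .
$$
Here the $\lambda(y)\in\mathbb C^3$ are smooth and pointwise distinct, and the $P_\lambda$ are polynomials in $v$ with smooth coefficients. Shrink again so that each $P_\lambda$ is zero or has constant degree. By independence of exponentials, every term satisfies (5) separately.

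Take a nonzero term of degree $d$. The part of degree $d+2$ in the last equation of (5), and the part of degree $d+1$ in the middle equation, give
$$
\sum_i v^\top\frac{\partial\lambda}{\partial p_i}v=0,\qquad D_j(R\lambda)=0.
$$
The $i$-th summand is $1/r_i$ times a function of $(y,v)$. The depths vary independently of each other and of $y$, because the map is part of the state. Hence each $\partial\lambda/\partial p_i$ is skew-symmetric.

By F1, $\lambda$ has the form $\alpha+\omega\times p_i$ as a function of $p_i$. It is constant along rays, so $\omega=0$. Thus $\lambda$ is constant, and $D_j(R\lambda)=R(e_j\times\lambda)=0$ forces $\lambda=0$. ∎

The next step uses the invariance of bearings under scaling to remove gravity. It also replaces the unknown function by constants on two of the right-hand sides.

**Lemma 2.** Suppose that a nontrivial lift exists. Then there are a pose $(R_0,x_0)$ and a nonempty open set of maps, with bearings in $Y_0$, having the following property. For each of these maps there is an $\mathbb R^N$-valued germ $\psi(R,x,w,b)$ at $(R_0,x_0)$, polynomial in $(w,b)$ and not a function of $b$ alone, such that
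$$
(Re_j)\cdot\nabla_w\psi=A_j(y)c'(b), \tag{6}
$$
$$
D_j\psi=B_j(y)\psi, \tag{7}
$$
$$
G\psi=A_0(y)c''(b) \tag{8}
$$
for some polynomial vectors $c',c''$.

*Proof.* Fix $(R_0,x_0,\ell)$ in the domain given by Lemma 1. For $\sigma$ near $1$ and $b$ in an open set, consider the nonconstant germs
$$
\varphi(R,x,w)=\phi(R,\sigma x,\sigma w,\sigma\ell,b).
$$
They satisfy
$$
\sigma^{-1}(Re_j)\cdot\nabla_w\varphi=A_j\varphi,\qquad D_j\varphi=B_j\varphi,\qquad (G+\sigma^{-1}g\cdot\nabla_w)\varphi=A_0\varphi. \tag{9}
$$
The matrices are evaluated at $y(R,x,\ell)$, which does not depend on $(\sigma,b)$.

We claim that these germs span a finite-dimensional space $\mathcal F$. Let $\mathcal F_k$ be the span of their homogeneous parts $\varphi_k$ of degree $k$ in $w$. It is zero for large $k$. From (9),
$$
D_j\varphi_k=B_j\varphi_k,\qquad w\cdot\nabla_x\varphi_k=\Big[A_0+\sum_{j=1}^3\big(b_jB_j-(R^\top g)_jA_j\big)\Big]\varphi_{k+1}.
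$$
The bracket is affine in $b$. So if $\mathcal F_{k+1}$ is finite-dimensional, then so is the image of $\mathcal F_k$ under $w\cdot\nabla_x$. By the first equation, an element of the kernel is determined by its restriction to $R=R_0$. By F1, that restriction lies in a finite-dimensional space. Descending induction proves the claim.

On $\mathcal F$, after multiplication by $\sigma$, the equations (9) form a finite linear system with coefficients polynomial in $(\sigma,b)$. Its rank is maximal on a dense set of parameters. At such a parameter, Cramer's rule shows that the kernel is spanned by values of polynomial solutions. Hence (9) has a solution $\varphi$ that is polynomial in $(w,b,\sigma)$ and depends on $(R,x,w)$.

Give $w$ and $b$ weight $2$, and give $\sigma$ weight $-3$. Let $\varphi^{[m]}$ be the component of largest weight that depends on $(R,x,w)$. The operator $\sigma^{-1}\nabla_w$ raises weight by $1$, and $G$ raises it by $2$. Since $\nabla_w\varphi^{[m+1]}=0$, we obtain
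$$
\sigma^{-1}(Re_j)\cdot\nabla_w\varphi^{[m]}=A_j\varphi^{[m+1]},\quad D_j\varphi^{[m]}=B_j\varphi^{[m]},\quad G\varphi^{[m]}=A_0\varphi^{[m+2]}.
$$
Now set $\sigma=1$. Nothing cancels in $\varphi^{[m]}$, because the degree of a term in $(w,b)$ determines its power of $\sigma$. ∎

### B. Twisted Pairs

We must pass from local smooth identities to global algebraic ones. Let $\mathcal L$ be the ring of functions of $p=ry$, with $y\in Y_0$ and $r_i>0$, that are Laurent polynomials in $r$ with coefficients smooth in $y$. Write $\nabla_\Sigma=\sum_i\nabla_{p_i}$. The next lemma holds for every $n$ and every open $Y_0$.

**Lemma 3.**

(a) If $f\in\mathcal L$ and $\nabla_\Sigma f=0$ near $p^0$, then $f$ is a polynomial in $p$ near $p^0$.

(b) For each matrix $\Lambda$ over $\mathcal L$, a dense open set of points $p^0$ has the following property. Suppose a constant vector $c^0$ satisfies $\Lambda(Xp^0)c^0=0$ for all rigid motions $X$ near the identity. Then there is a vector $c(p)$ with entries in $\mathcal I$ such that $c(p^0)=c^0$ and $\Lambda(p)c(p)=0$ for all $p$ near $p^0$.

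*Proof.* See the Appendix. ∎

Now let $n=4$, and let $\ell$ be a nondegenerate tetrahedron. For the face opposite $\ell_k$, let $\nu_k$ be the cross product of two of its edges, and let $o_k$ be the foot of the altitude from $\ell_k$. Let $H_k\in SO(3)$ be the half-turn about $\nu_k$. Consider the two poses
$$
(R,\;o_k+t\nu_k)\qquad\text{and}\qquad(H_kR,\;o_k-t\nu_k). \tag{10}
$$
Their body-frame configurations $p,p'$ satisfy $p_i'=-p_i$ for $i\ne k$. Both $p_k$ and $p_k'$ are parallel to $R^\top\nu_k$. This is a relative of the twisted pair of two-view geometry [17].

**Lemma 4.** Fix $(R_0,x_0)$, a smooth row vector $\alpha(y)$ and smooth matrices $B_j(y)$ on $Y_0$. Among the maps whose bearings at $(R_0,x_0)$ lie in $Y_0$, all but a meagre set satisfy the following for germs at $(R_0,x_0)$.

(a) If $c^0$ is constant and $f(R,x)=\alpha(y)c^0$ is affine in $x$, then $f$ extends to a polynomial in $(R,x)$, and for all $R,t,k$,
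$$
f(R,o_k+t\nu_k)=f(H_kR,o_k-t\nu_k). \tag{11}
$$

(b) If $\psi$ is a polynomial in $(b,Rb)$ and satisfies (7), then $\psi(H_kR,b)=\psi(R,b)$ for all $R,b,k$.

*Proof.* We first show that twisted pairs occur over every nonempty open set $Y_1$ of bearings. Let $W$ be the set of triples $(\ell,R,t)$ for which $p=ry$ with $y\in Y_1$ and nonzero real $r_i$. On $W$ we also have $p'=r'y$ for some real $r'$. The set $W$ is open. It is nonempty: choose a generic $y\in Y_1$, and set
$$
R=I,\qquad \ell_k=2y_k,\qquad \ell_i=y_i/(y_i\cdot y_k)\quad(i\ne k),
$$
so that the altitude passes through the origin. Since $p$ and $p'$ are rational in $(\ell,R,t)$, a polynomial identity between them on $W$ holds for all twisted pairs.

Put $p^0=R_0^\top(\ell-x_0)$. We apply Lemma 3(b) to countably many matrices below, and this excludes only a meagre set of maps.

(a) Let $\Lambda$ consist of the second derivatives of $\alpha(y)$ along translations. Lemma 3(b) extends $c^0$ to an invariant vector $c(p)$ such that $f_1=\alpha(y)c(p)$ is affine along translations near $p^0$.

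Both $\nabla_\Sigma f_1$ and $f_1-p_1\cdot\nabla_\Sigma f_1$ satisfy the hypothesis of Lemma 3(a). Hence $f_1$ agrees near $p^0$ with a polynomial $P(p)$. The identity
$$
P(ry)=\alpha(y)c(ry)
$$
is polynomial in $r$, so it holds for all real $r$ and all $y$ in some open set $Y_1$. Since $c(p)=c(p')$, we get $P(p)=P(p')$ on $W$, and hence for all twisted pairs. This is (11).

(b) Write $\psi$ as a polynomial in $b$ and the three quantities
$$
(p_i-p_4)\cdot b=(\ell_i-\ell_4)\cdot Rb,\qquad i=1,2,3.
$$
For each degree bound, (7) is a system $\Lambda c^0=0$ for the coefficients. Lemma 3(b) extends these coefficients to invariants. The resulting polynomial $P(p,b)$ satisfies (7) at $p=ry$ for all $y$ in some open $Y_1$ and, as before, for all real $r$.

Take a triple in $W$ and $b=sR^\top\nu_k$ with $s\in\mathbb R$. Then $H_kRb=Rb$, so $P(p,b)=P(p',b)$. As a function of $S\in SO(3)$, the difference
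$$
P(S^\top p,b)-P(S^\top p',b)
$$
satisfies the linear equations (7) with coefficients $B_j(S^\top y)$. It vanishes at $S=I$, and hence near $I$. It is rational in $(\ell,R,t,s,S)$, so it vanishes identically. For the given map this says $\psi(RS,b)=\psi(H_kRS,b)$, and the pair $(RS,b)$ is arbitrary. ∎

### C. The Impossibility Theorem

**Theorem 1** (*No lift for four landmarks*). Let $n\le4$, and let $b_a$ and $g$ have any fixed values. Every state-affine lift of (3)–(4), on any open set of states $(R,x,w,\ell,b)$, is trivial.

The same conclusion holds when $b_a$ and $g$ are unknown, by restricting a lift to each of their values.

*Proof.* Adding landmarks on which the lift does not depend, we may take $n=4$. Suppose there is a nontrivial lift. By Baire's theorem, we can choose a map that satisfies Lemmas 2 and 4, with $\alpha$ listing the entries of $A_0,\dots,A_3$, and that has two further properties.

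- **G1.** All dihedral angles are irrational multiples of $\pi$.
- **G2.** If $\kappa_0+\omega\times o_k$ is parallel to $\nu_k$ for all four $k$, then $\kappa_0=\omega=0$.

Indeed, G1 excludes countably many proper algebraic sets. G2 is a rank condition that is rational in $\ell$, so one example shows that it is generic. For a regular tetrahedron centred at the origin with unit outward normals, the condition reads $\Pi_{\nu_k}\kappa_0+\rho\,\omega\times\nu_k=0$, with $\rho>0$. Summing over $k$ gives $\frac83\kappa_0=0$, and then $\omega=0$.

The product $H_kH_l$ is a rotation about the direction $e$ of the edge common to faces $k$ and $l$. By G1, its powers are dense among the rotations about $e$. So a smooth function of $R$ that is invariant under left multiplication by $H_k$ and $H_l$ is annihilated by $L_e$. If it is invariant under all four half-turns, it is constant.

Let $\psi$ be given by Lemma 2. In Steps 1 and 2, fix $b\ne0$.

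*Step 1: the form of the velocity dependence.* By (6), each scalar component of $\psi$ has the form $\psi_0(R,x)+w\cdot\kappa(R,x)$. The entries of $R^\top\kappa$ have the form $\alpha(y)c^0$. The part of (8) that is quadratic in $w$, together with F1, gives
$$
\kappa=\kappa_1(R)+\omega(R)\times x .
$$
Lemma 4(a) applies to $R^\top\kappa$. Thus $\kappa$ extends to all poses, and
$$
\kappa(R,o_k+t\nu_k)=H_k\,\kappa(H_kR,o_k-t\nu_k). \tag{12}
$$

The coefficient of $t$ shows that $\omega(H_kR)-\omega(R)$ is parallel to $\nu_k$. Hence $L_e(e\cdot\omega)=0$ for the six edge directions $e$. This expression is quadratic in $e$, and the six matrices $ee^\top$ span the symmetric matrices. So it vanishes for all $e$.

Equivalently, $D_\beta[(R\beta)\cdot\omega(R)]=0$ for all $\beta$. By F1, $\omega=\omega_0+R\omega_1$ with constant $\omega_0,\omega_1$. The vector $(H_k-I)R\omega_1$ is both parallel and orthogonal to $\nu_k$, for every $R$. Hence $\omega_1=0$, and $\omega$ is constant.

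Next, apply $D_\beta$ to (12) at $t=0$. This shows that $R^\top D_\beta\kappa_1$ is invariant under all four half-turns. Thus $D_\beta\kappa_1=RM\beta$ for a constant matrix $M$. The commutation relation for the $D_\beta$ gives
$$
M(\beta\times\beta')=\beta\times M\beta'+M\beta\times\beta'=\big((\operatorname{tr}M)I-M^\top\big)(\beta\times\beta').
$$
So $M+M^\top=(\operatorname{tr}M)I$, and taking traces shows that $M$ is skew-symmetric. Write $M\beta=\beta\times m$. Then $\kappa_1=\kappa_0+Rm$ with $\kappa_0$ constant. Now (12) at $t=0$ says that $\kappa_0+\omega\times o_k$ is parallel to $\nu_k$. By G2,
$$
\kappa=Rm .
$$

*Step 2: the bias removes velocity and position.* The part of (8) that is linear in $w$ gives $\nabla_x\psi_0=R(b\times m)$. Therefore $D_b\psi_0$ is affine in $x$, with gradient $Rm'$, where $m'=b\times(b\times m)$.

By the remaining part of (8), Lemma 4(a) applies to $D_b\psi_0$. The coefficient of $t$ in (11) gives
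$$
\nu_k\cdot Rm'=-\nu_k\cdot H_kRm'=-\nu_k\cdot Rm'
$$
for all $R$. Thus $m'=0$, so $b\times m=0$ and $\nabla_x\psi_0=0$.

The part of the vector $\psi$ that is linear in $w$ is now $(w\cdot Rb)z$ for some $z\in\mathbb R^N$. By (7),
$$
\big(w\cdot R(e_j\times b)\big)z=(w\cdot Rb)\,B_j(y)z .
$$
Choosing $w=R(e_j\times b)\ne0$ gives $z=0$. Hence $\psi=\psi(R,b)$ for $b\ne0$, and for $b=0$ by continuity.

*Step 3: attitude.* For each $b$, equation (8) and Lemma 4(a) show that $D_b\psi$ is invariant under all four half-turns. It is therefore constant in $R$, and $D_bL_e\psi=0$ for all $e$. By F1, each $L_e\psi$ is a polynomial in $(b,Rb)$.

For fixed $b$, the differential of $\psi$ thus extends to a closed analytic one-form on $SO(3)$. This form is exact, because $SO(3)$ has finite fundamental group. So $\psi$ extends analytically to $SO(3)$. Evaluating each component at its maximum shows that the constant $D_b\psi$ is zero.

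By F1, $\psi$ itself is a polynomial in $(b,Rb)$. By Lemma 4(b), it is independent of $R$. It is then a function of $b$ alone, which contradicts Lemma 2. ∎

## V. A Linear Least Squares Solution for Five Landmarks

Sections V-A and V-B concern the first five landmarks. We work on the smooth irreducible variety
$$
\mathcal X=\{(y,r)\in\mathbb C^{15}\times\mathbb C^5:\ y_i\cdot y_i=1\},
$$
with the map $\pi(y,r)=(y,\iota(ry))$.

Two complex configurations with the same $\iota$, one of them not coplanar, differ by a unique element of $SE(3,\mathbb C)$. To see this, match three independent edges by a linear map. The distances make this map orthogonal, the volume gives it determinant one, and inner products with the three edges locate the remaining point.

### A. Separating the Image from the Map

**Lemma 5.** There are a nonzero homogeneous $h\in\mathcal I$ and real polynomials $\Delta,\rho_i$ such that
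$$
\Delta(y)\,h(p)\,r_i=\rho_i(y,\iota(p)),\qquad i=1,\dots,5, \tag{13}
$$
on $\mathcal X$. Moreover, $\Delta(y)>0$ whenever the bearings are real and span $\mathbb R^3$.

*Proof.* Let $\delta$ be a $3\times3$ minor of $[y_1\cdots y_5]$.

*Step 1: $\pi$ is finite over $\delta\ne0$.* Suppose that all $d_{ij}$ vanish. The differences $p_i-p_j$ span a totally isotropic subspace of $\mathbb C^3$, which has dimension at most one. So the $p_i$ span at most a plane. Since $\delta\ne0$, some $r_i$ is zero, and then $r_j^2=d_{ij}=0$ for all $j$.

By the Nullstellensatz, every monomial in $r$ of large degree is a combination of the $d_{ij}$, with coefficients of lower degree in $r$. By induction, finitely many monomials generate $\mathbb C[\mathcal X][\delta^{-1}]$ as a module over $\mathbb C[y,\delta^{-1},\iota]$. The same argument applies to three points with independent bearings.

*Step 2: critical configurations lie in a hypersurface of maps.* Let $(M,t)$ be a nonidentity element of $SE(3,\mathbb C)$, or a nonzero element of its Lie algebra. Put
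$$
\mathcal H_{M,t}=\{z\in\mathbb C^3:\ (Mz+t)\times z=0\}.
$$
Call $p$ *critical* if all five points lie in one such set.

The configurations that arise from sets of dimension at most one form a constructible cone of dimension at most $6+5=11$. This cone is invariant under rotations, which act freely on its noncoplanar part. The image of that part under $\iota$ therefore has dimension at most $8$. The image of all configurations has dimension $15-6=9$. Hence a nonzero homogeneous invariant vanishes on that part. Multiplying it by its conjugate makes it real.

Now suppose $\dim\mathcal H_{M,t}\ge2$. A nonzero point of this set solves $(sI-M)z=t$ for some $s$. The values of $s$ outside the spectrum contribute at most a curve. So some $sI-M$ has rank at most one and contains $t$ in its range. Rank zero gives only the excluded elements. Write $M=sI+\xi\eta^\top$ with $\xi,\eta\ne0$.

If $M$ is skew-symmetric, then $-2sI=\xi\eta^\top+\eta\xi^\top$. This forces $s=0$, which is impossible because a skew-symmetric matrix has even rank.

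If $M$ is a rotation, then
$$
(1-s^2)I=\xi'\eta^\top+\eta\xi'^\top,\qquad \xi'=s\xi+\tfrac12(\xi\cdot\xi)\eta .
$$
The right side has rank at most two, so $s^2=1$ and $\xi'=0$. Hence $sM$ is the reflection along $\xi$, and the determinant gives $s=-1$. So $M$ is the half-turn about $\xi$, with $t$ parallel to $\xi$. Then $\mathcal H_{M,t}$ is the union of the line $\mathbb C\xi$ and a plane orthogonal to it. Among five points in this union, either four are coplanar or two disjoint edges are orthogonal.

Let $h_0$ be the product of the invariant found above, the five volumes, and the inner products of all pairs of disjoint edges. It vanishes on every critical configuration.

*Step 3: embedding.* Suppose $h_0(ry)\ne0$ and $\pi(y,r')=\pi(y,r)$. Then $r_i'y_i=Mp_i+t$ for a complex rigid motion. Since $p$ is not critical, this motion is the identity, and $r'=r$.

Likewise, a tangent vector in the kernel of $d\pi$ has $\dot y=0$ and preserves all distances to first order. It is therefore an infinitesimal rigid motion with $Mp_i+t=\dot r_iy_i$, and so it is zero.

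By F3, $\pi$ is a closed embedding over $\delta h_0\ne0$. Consequently, for large $k$, each $(\delta h_0)^{2k}r_i$ is a polynomial in $(y,\iota)$. Averaging with the conjugate polynomial makes it real. Sum over the minors, and put $\Delta=\sum_\delta\delta^{2k}$ and $h=h_0^{2k}$. ∎

To remove the scale, define
$$
Q=[\,p_1-p_4\;\;p_2-p_4\;\;p_3-p_4\,],\quad \sigma=\frac{\det Q}{\operatorname{tr}(Q^\top Q)},\quad \bar p=\frac p\sigma,\quad \bar Q=\frac Q\sigma .
$$
The configuration $\bar p$ is unchanged when $p$ is multiplied by any nonzero scalar.

Let $\mathcal K$ be the field of quotients of homogeneous invariants of equal degree. It is generated by $\iota(\bar p)$, and its elements are constant along trajectories. Applying (13) to $\bar p$ shows that $\bar p$ and $\bar Q^\top\bar p_4$ are linear in one finite vector $\vartheta$ with entries in $\mathcal K$. The coefficients are polynomials in $y$ and $1/\Delta(y)$.

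### B. A Regression for the Map Parameters

It remains to identify $\vartheta$ linearly. Fix generators of the ideal of real polynomials $E(y,\iota)$ that vanish on $\pi(\mathcal X)$, and let $m$ bound their degrees in $y$.

Regard the monomials in $y$ of degree at most $m$ as rational functions on $\mathcal X$. Select among them a basis $\mu$ of their span over $\mathcal K$, and collect the others in $\mu'$. Then
$$
\mu'(y)=\Gamma(p)\,\mu(y) \tag{14}
$$
for a matrix $\Gamma$ over $\mathcal K$.

**Lemma 6.**

(a) The entries of $\Gamma$ generate the field $\mathcal K$.

(b) Let $n_\mu=\dim\mu$. For almost every choice of a map and $n_\mu$ poses, the corresponding vectors $\mu(y)$ are linearly independent.

*Proof.* (a) Consider complex configurations $p,p'$ at which $\Gamma$ and $\sigma^{\pm1}$ are defined, and whose squared distances, squared triangle areas and volumes are all nonzero. Suppose $\Gamma(p)=\Gamma(p')$. Call $y$ a *view* of $p$ if $(y,\iota(p))\in\pi(\mathcal X)$.

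For each generator $E$, the polynomial $E(\,\cdot\,,\iota(\bar p))$ is a $\mathcal K$-linear relation among the monomials. It is thus a combination of the entries of $\mu'-\Gamma\mu$, with coefficients polynomial in $\iota(\bar p)$. Specializing at $p'$ shows that every view $y$ of $p$ satisfies $E(y,\iota(\bar p'))=0$. Since $\pi$ is closed over $\delta\ne0$, every view of $p$ of rank three is a view of $\bar p'$.

Place the camera at $p_5$. This gives views in which $y_1,\dots,y_4$ point along the edges from $p_5$, while $y_5$ is arbitrary. For each $y_5$, some $r'y$ is congruent to $\bar p'$.

By the three-point case of Step 1 in Lemma 5, $(r_1',r_2',r_3')$ lies in a finite set independent of $y_5$. These three depths determine the congruence. So $r_5'y_5$ takes finitely many values, which forces $r_5'=0$ for some $y_5$. Hence the angles at the fifth vertex have the same squared cosines in $p$ and $p'$.

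The same holds at every vertex. By the sine rule, the squared distances of $p$ and $p'$ are proportional. So $p'$ is congruent to a scalar multiple of $p$, and $\iota(\bar p')=\iota(\bar p)$.

Thus $\Gamma$ is generically injective on the variety parameterized by $\iota(\bar p)$. By F3, every element of $\mathcal K$ is a rational function of $\Gamma$. Conjugation shows that its coefficients can be taken real.

(b) Apply Lemma 3(b) with $\Lambda=\mu^\top$, at a point $p^0$ of its dense open set. A nontrivial real linear relation among the entries of $\mu(y(Xp^0))$, valid for all $X$, would extend to $\mu^\top c(p)=0$ with $c\ne0$ invariant. This identity would hold on all of $\mathcal X$, by Zariski density. A nonzero homogeneous component of $c$, divided by a power of $\sigma$, would contradict the independence of $\mu$ over $\mathcal K$.

So for one map and some $n_\mu$ poses, the determinant of the vectors $\mu(y)$ is nonzero. This determinant is analytic on the connected set of maps and poses with no camera at a landmark. Its zero set has measure zero. ∎

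By Lemma 6(a), we can write $\vartheta_j=P_j(\Gamma)/P_0(\Gamma)$ with polynomials of degree at most $d$. Define a vector $\zeta$ by
$$
\zeta_\alpha=\Gamma^\alpha/P_0(\Gamma),\qquad|\alpha|\le d,
$$
where $\alpha$ is a multi-index on the entries of $\Gamma$. Then
$$
\epsilon^\top\zeta=1,\qquad \bar p_i=\Psi_i(y)\zeta,\qquad \bar Q^\top\bar p_4=\Xi(y)\zeta \tag{15}
$$
for a known constant vector $\epsilon$ and known matrices $\Psi_i,\Xi$.

Let $1_{ij}$ be the multi-index of $\Gamma_{ij}$, and let $K(y)z=0$ denote the equations
$$
\mu_i'(y)z_\alpha-\sum_j\mu_j(y)z_{\alpha+1_{ij}}=0,\qquad|\alpha|<d.
$$
By (14), $K(y)\zeta=0$. Conversely, along a trajectory these equations read $\sum_j\mu_j(y)(\Gamma_{ij}z_\alpha-z_{\alpha+1_{ij}})=0$. If $\mu^\top$ is IE and $z$ is constant, every bracket vanishes. In that case
$$
K(y(t))z\equiv0\quad\Longrightarrow\quad z\in\mathbb R\zeta . \tag{16}
$$

Let $h_\star$ be the product of $h$, the denominators of $\Gamma$, and the numerator of $P_0(\Gamma)$. It is a nonzero invariant, so $h_\star(p)=h_\star(\ell)$. When it does not vanish, the landmarks are not coplanar. Hence $\Delta(y)>0$, and (14)–(15) hold at every pose.

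### C. The Exact Parameterization

**Assumption 1.** The following signals are IE on $[0,T]$:

1. the row vector $\mu(y)^\top$;
2. the $3\times7$ matrix $[\,I\;\;R\;\;Ra\,]$;
3. the projector $\Pi_{Ry_i}$, for each $i\ge6$.

By Lemma 6(b), for almost every map, the first condition holds once the robot has visited $n_\mu$ generic poses. The second holds, for example, if the robot turns in place about two axes and later accelerates. The third is the parallax condition of [2].

**Theorem 2** (*Exact linear least squares*). Let $n\ge5$, and let $\ell,b,b_a,g$ all be unknown. On the set $h_\star(\ell_1,\dots,\ell_5)\ne0$, the system (3)–(4) has a lift $z=\phi(\chi)$ of dimension $O(n)$ with
$$
\dot z=F(u,y)z,\qquad C(y)z=q .
$$
Here $q$ is a known constant, and $F,C$ are known rational functions without poles on that set. Moreover:

1. (*Reconstruction*) The vector $z$ determines $p_1,\dots,p_n$, $R^\top w$, $R^\top g$, $b$ and $b_a$ by rational formulas. Given an anchor $(R(0),x(0))$, the pair $z(0),z(t)$ determines the whole state at time $t$.
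2. (*Uniqueness*) Under Assumption 1, $z(0)$ is the unique minimizer over $\theta\in\mathbb R^N$ of
$$
\int_0^T\big|q-C(y(t))\Phi(t)\theta\big|^2dt .
$$

*Proof.* The matrix $\bar L=R\bar Q$ is constant and invertible. For $i\ge6$, write $\bar p_i=\bar p_4+\bar Q\beta_i$ with constant $\beta_i\in\mathbb R^3$. Define
$$
\tau=\operatorname{col}(1,\;b,\;1/\sigma,\;b_a/\sigma,\;\beta_6,\dots,\beta_n),\qquad Z=\zeta\tau^\top,
$$
$$
\xi=\bar Q^\top\bar p_4=\bar L^\top(\ell_4-x)/\sigma,\qquad\eta=\bar L^\top w/\sigma,\qquad\gamma=\bar L^\top g/\sigma .
$$
The lift is $z=(Z,\bar Q,\xi,\eta,\gamma)$. Its dimension is $(3n-7)\dim\zeta+18$.

Denote the columns of $Z$, in the order of $\tau$, by $Z^0,Z^b_j,Z^\sigma,Z^a_j,Z^i_j$. For a vector $v$, let $\mathsf Q(v)$ be the matrix with columns $(\Psi_j(y)-\Psi_4(y))v$, $j=1,2,3$. It is linear in $v$, and $\mathsf Q(\zeta)=\bar Q$. From (3),
$$
\begin{aligned}
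\dot{\bar Q}&=-\Omega_\times\mathsf Q(Z^0)+\sum_j(e_j)_\times\mathsf Q(Z^b_j),\\
\dot\eta&=\gamma+\mathsf Q(Z^\sigma)^\top a-\sum_j\mathsf Q(Z^a_j)^\top e_j,\\
\dot\xi&=-\eta,\qquad\dot\gamma=0,\qquad\dot Z=0 .
\end{aligned} \tag{17}
$$
The output equations are
$$
\begin{gathered}
K(y)Z=0,\qquad\epsilon^\top Z^0=1,\qquad\bar Q-\mathsf Q(Z^0)=0,\qquad\xi-\Xi(y)Z^0=0,\\
\Pi_{y_i}\Big[\Psi_4(y)Z^0+\sum_j\mathsf Q(Z^i_j)e_j\Big]=0,\qquad i\ge6 .
\end{gathered} \tag{18}
$$
Both sets are linear in $z$, with coefficients that depend only on $(u,y)$.

For the first claim, $\tau^\top=\epsilon^\top Z$ gives $\sigma,b,b_a$ and the $\beta_i$. Then
$$
[\,p_4\;\;R^\top w\;\;R^\top g\,]=\sigma\bar Q^{-\top}[\,\xi\;\;\eta\;\;\gamma\,],
$$
and the other $p_i$ follow. With an anchor, we have $R(t)=R(0)\bar Q(0)\bar Q(t)^{-1}$, $\ell_i=x(0)+R(0)p_i(0)$ and $x=\ell_4-Rp_4$.

For the second claim, the cost vanishes at $z(0)$. Let $\tilde z$ be the difference between the trajectory of any minimizer and the true one. It solves (17) and the homogeneous version of (18).

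By (16), $\tilde Z=\zeta\tilde\tau^\top$ for a constant $\tilde\tau$, whose blocks we label like the columns of $Z$. The normalization gives $\tilde\tau^0=0$. The differences in $\bar Q$ and $\xi$ therefore vanish, and so does $\tilde\eta$. The remaining equations become
$$
(\tilde\tau^b)_\times\bar Q=0,\qquad \bar L^{-\top}\tilde\gamma-R\tilde\tau^a+Ra\,\tilde\tau^\sigma=0,\qquad\Pi_{Ry_i}\bar L\tilde\tau^i=0 .
$$
The first gives $\tilde\tau^b=0$. By Assumption 1, the other two give $\tilde\gamma=0$ and $\tilde\tau=0$. Hence $\tilde z=0$. ∎

### D. Discussions

**Remark 1.** The obstruction needs the gyro bias, the unmeasured velocity and the unmeasured depths together.

- If $b$ is known, then $(p_i,R^\top w,R^\top g,b_a)$ is a lift; compare [7], [11].
- If the $p_i$ are measured for four noncoplanar landmarks, then $(Q,Q^\top p_4,Q^\top R^\top w,Q^\top R^\top g,b,b_a)$ is a lift.
- If $v=R^\top w$ is measured, as in [2], the range coordinate of [7] absorbs the bias for each landmark separately:
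$$
\dot p_i=-\Omega\times p_i+(r_ib)\times y_i-v,\qquad\dot r_i=-y_i\cdot v,\qquad\tfrac d{dt}(r_ib)=-(y_i\cdot v)\,b .
$$

**Remark 2.** Camera resection has the same threshold. For five generic landmarks, (15) expresses $R^\top=\bar Q\bar L^{-1}$ as a finite sum of products of a smooth function of $y$ and a function of $\ell$. For four landmarks no such formula exists on any open set of poses and maps, since (11) would give $H_kR=R$.

This differs from linear resection algorithms such as [18], which compute null vectors of matrices that mix the image with a known map. The role of twisted cubics as critical sets is classical [19]. Relations of the type (14) have a projective precedent in [20].

**Remark 3.** Theorem 1 concerns the lifts of Definition 1. It does not assert unobservability, and it does not exclude nonlinear observers. Nor does it cover transformations that depend on past inputs, as in [13], or coefficients built from stored images or from $\dot y$.

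Theorem 2 assumes exact measurements and landmarks that remain in view. Its polynomials are universal and need to be found only once, but we have not bounded their degrees, and we expect $\dim\zeta$ to be large. The first condition of Assumption 1 may also require more motion than observability does.

## VI. Conclusion

For monocular inertial SLAM with an unknown gyro bias, a nontrivial smooth state-affine lift exists on some open set exactly when at least five landmarks are observed. For generic maps with five or more landmarks, the lift is valid at every pose and extends the exact least squares formulation of [2] to a biased IMU. The smallest dimension of such a lift, and its sensitivity to noise, remain open.

## Appendix

### A. Proof of Lemma 3

*Part 1: rationality.* Let $f$ be a quotient of elements of $\mathcal L$, with nonvanishing denominator and $\nabla_\Sigma f=0$ near $p^0$. For each $i$, choose a basis $v_{i1},v_{i2},v_{i3}$ of $\mathbb R^3$ whose vectors are close to $p_i^0$.

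For $p$ near $p^0$, a small common translation takes $p_i$ to $v_{ij}$ and leaves $f$ unchanged. After this translation, moving $p_i$ in the direction $v_{ij}$ changes only $r_i$. So in the linear coordinates given by these bases, $f$ is rational of bounded degree in each coordinate separately, on a box about $p^0$.

If $f\in\mathcal L$, its restriction to such a line can have a pole only at the translated origin. That origin can be slid along the line, so there is no pole. Thus $f$ is separately polynomial of bounded degree, and Lagrange interpolation proves (a).

In general $f$ is rational on the box. This Hartogs-type fact is classical [21], and we recall the argument. Write the coordinates as $(s,t)$ with $s$ scalar, and let $d$ bound the degrees. By induction on the number of coordinates, for each $s$ the vector
$$
\big(s^j,\;s^jf(s,t)\big)_{0\le j\le d}
$$
has entries in $\mathbb R(t)$. For each fixed $t$, these vectors lie in a hyperplane, so any $2d+2$ of them have zero determinant. They therefore lie in a hyperplane over $\mathbb R(t)$. Clearing denominators gives $P_1+P_2f=0$ with polynomials that are not both zero. Necessarily $P_2\ne0$.

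*Part 2: extension.* The six vector fields $V$ that generate rigid motions preserve $\mathcal L$. Let $S_p$ be the common kernel of all the matrices $V_1\cdots V_k\Lambda(p)$, $k\ge0$. The hypothesis of (b) gives $c^0\in S_{p^0}$.

In any nonempty open set, choose a point where $\dim S_p$ is minimal. Near that point, $S_p$ is the kernel of a fixed finite set of independent rows. By Cramer's rule it has a basis $c_j(p)$ whose entries are quotients of elements of $\mathcal L$, and whose entries in certain fixed positions form an identity matrix.

Differentiating the defining equations shows that $Vc_j\in S_p$. This vector vanishes in the fixed positions, so $Vc_j=0$. By Part 1, the entries of $c_j$ are rational on a smaller open set.

Write an entry as $P_1/P_2$ in lowest terms. Then $P_2$ divides $VP_2$, and comparing degrees gives $VP_2=\lambda(V)P_2$ with $\lambda(V)$ constant. The linear form $\lambda$ vanishes on commutators, and these span $\mathfrak{se}(3)$. Hence $\lambda=0$ and $P_1,P_2\in\mathcal I$.

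Clearing denominators gives a basis of $S_p$ with entries in $\mathcal I$, on a nonempty open subset of the set we started with. The union of all such subsets is open and dense. At any of its points, expanding $c^0$ in this basis proves (b). ∎
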